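\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\gN}{\mathcal N}
\newcommand{\gP}{\mathcal P}
\newcommand{\gQ}{\mathcal Q}
\newcommand{\gD}{\mathcal D}
\newcommand{\gB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\title{Conformal Prediction Along a Sensor Chain:\\
A Pythagorean Law for the Shift Caused by Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction for a time-dependent PDE has to compensate for the changing law of the solution. A recent proposal limits this change by monitoring only neighboring sensors, for instance on a thermistor chain. We ask how much shift a chain of $p$ sensors sees, and whether their positions matter. For the heat equation with Gaussian initial data on a flat two-dimensional torus of area $A$, we prove that transferring a coverage guarantee from time $s$ to time $t$ takes $\exp((\gD+o(1))p^2)$ calibration samples, where
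\[
\gD=\int_s^t\sqrt{\Big(\frac{2\pi}{A}\Big)^2+\Big(\frac1{4\tau}\Big)^2}\,d\tau .
\]
This holds for every placement of the sensors along a straight chain, under an arithmetic condition on its direction that is necessary and sufficient. In higher dimensions the first term disappears. Backward in time the cost is doubly exponential, with an explicit exponent that has a third-order transition in dimension two. Under sensor noise the constant $\gD$ survives and $p$ is replaced by an effective number of sensors.
\end{abstract}

\section{Introduction}

Learned surrogates for partial differential equations (PDEs) are often calibrated at one time and used at another. In between, the law of the state changes, and ordinary conformal prediction (CP) loses its guarantee. Weighted conformal prediction (WCP) \cite{tibshirani} restores it, but returns infinite bands when the calibration set is too small for the shift.

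Stiller, Schneider and H\"ullermeier \cite{source} showed how serious this is. The laws of the heat equation at two times are mutually singular. For a constant drift with white initial data, the overlap of the two laws on $p$ grid points decays exponentially in $p$. They therefore advise calibrating on a small coherent region. In their Lake Maggiore experiment, this region consists of neighboring sensors of a thermistor chain.

\paragraph{What does a chain see?}
A chain is a one-dimensional instrument in a medium of higher dimension. Its readings could drift like those of a rod, or like those of the surrounding medium. One might also expect tightly packed sensors to drift less than scattered ones, as they do under a constant drift of a smooth field. For diffusion in two dimensions, all three guesses are wrong.

\paragraph{Why existing results do not answer this}
The exact formulas of \cite{source} concern a shift of the mean, whereas diffusion changes the covariance. Their bound for general linear PDEs needs covariance eigenvalues bounded away from zero, which they note fails for smooth fields. The theory of the squared-exponential kernel describes diffusion in free space. Although the periodic heat kernel is very close to that kernel at short times, it has a different leading constant in dimension two.

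\paragraph{Our contributions}
\begin{enumerate}
\item We determine the forward shift along a chain, with its exact constant, for \emph{every} placement of the sensors. Its rate is the root sum of squares of a bulk rate and a free-line rate (Theorem~\ref{thm:forward}).
\item We determine the exact exponent of the backward shift (Theorem~\ref{thm:backward}).
\item In dimension two, we characterize the directions for which the forward law holds (Theorem~\ref{thm:arith}).
\item We show that the forward constant persists under noise. For a dense noisy chain, discarding all but a fixed fraction of its length gains nothing to leading order (Theorem~\ref{thm:noise}).
\end{enumerate}

\section{Related work}

\paragraph{The price of reweighting}
Coverage under shift can be bounded through total variation (TV) \cite{barber} or restored by likelihood ratios \cite{tibshirani}. Recent work gives minimax calibration errors in terms of the $\chi^2$ divergence \cite{isaev} and studies weights computed from compressed covariates \cite{pournaderi}. These results take the size of the shift as an input, and our task is to compute it. The passage from likelihood ratios to a sample-size threshold follows Chatterjee and Diaconis \cite{cd}.

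\paragraph{Smooth Gaussian fields on a fixed domain}
The closest quantitative results concern the squared-exponential kernel. Qaqish, Banerjee and Li \cite{qbl} develop a sharp likelihood theory from the power series of the field. Pramanick and Karvonen \cite{pk} estimate its Gram determinants on the line. It is also well known that point values turn into derivatives when a fixed number of points coalesce \cite{bu}. Our constants for $d\ge3$ are those of the squared-exponential kernel. To our knowledge, the two-dimensional constants and their arithmetic range have not appeared before.

\paragraph{Potential theory}
Our proofs lead to orthogonal polynomials for a discrete measure. Interpolating at nodes that follow a constrained equilibrium measure is an idea of Rakhmanov \cite{rakhmanov} and Dragnev and Saff \cite{ds}. Here the atoms are dense in the line and the constraint lives in the plane above it. Elliptical minimizers are known for a different anisotropic logarithmic energy \cite{ellipse}. Coman and Poletsky \cite{cp} showed that Diophantine properties govern the growth of polynomials on exponential curves.

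\section{Background}

\subsection{Conformal prediction}

Let $X_1,\dots,X_n\sim\gP$ be calibration inputs and $X\sim\gQ$ a test input, all independent. Assume that the label has the same conditional law given the input in both cases, and let $r=d\gQ/d\gP$. WCP has coverage $1-\alpha$, where $\alpha\in(0,1)$ is fixed. Its score threshold is infinite exactly when
\begin{equation}\label{eq:weight}
\frac{r(X)}{r(X)+\sum_{i\le n}r(X_i)}>\alpha .
\end{equation}
Along a sequence of problems, we say that calibration \emph{succeeds} if \eqref{eq:weight} has probability tending to $0$. We say that it \emph{fails} if this probability tends to $1$ and no other method is informative either, in the following sense. Any prediction set with coverage $1-\alpha$ for all conditional label laws contains each fixed label value with probability at least $1-\alpha-o(1)$, uniformly in the value and in the true label law.

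\subsection{The heat equation}

Let $\partial_\tau u=\Delta u$ on a flat torus $\R^d/\Lambda$, with $u_0\sim\gN(0,(I-\Delta)^{-\beta})$ and $\beta>d/2$. Let $\Gamma=\{k:k\cdot\Lambda\subset2\pi\Z\}$ be the frequency lattice. Then
\[
\E\,u_\tau(x)u_\tau(x')=\sum_{k\in\Gamma}g(k)e^{-2\tau|k|^2}e^{ik\cdot(x-x')},
\qquad g(k)\propto(1+|k|^2)^{-\beta},\quad \sum_k g(k)<\infty .
\]
The geometry enters our formulas through one number:
\[
\kappa=2\pi/A\quad\text{if $d=2$ and the torus has area $A$},\qquad \kappa=0\quad\text{if }d\ge3 .
\]
For $d=2$, the lattice $\Gamma$ has covolume $2\pi\kappa$.

\section{WCP along a sensor chain}

\subsection{Problem setting}

\paragraph{Chains}
A chain consists of a unit vector $\theta$ and a set $Y=\{y_1,\dots,y_p\}$ of distinct reals. Its readings $(u_\tau(y_j\theta))_{j\le p}$ have law $\gP_\tau=\gN(0,K_\tau)$. Fix $0<s<t$. The \emph{forward task} calibrates at $s$ and tests at $t$. The \emph{backward task} does the opposite, as in the time-reversed experiments of \cite{source}.

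\paragraph{Two exponents}
Let $1\le\rho_1\le\dots\le\rho_p$ be the eigenvalues of $K_t^{-1}K_s$, and put
\[
D=\frac12\sum_j\log\rho_j=\frac12\log\frac{\det K_s}{\det K_t},\qquad
B=\log\rho_p,\qquad R=\sum_j(1-\rho_j^{-1})\le p .
\]
The following consequence of standard arguments gives $D$ and $B$ their meaning.

\begin{proposition}\label{prop:dictionary}
Let $K_s\succeq K_t\succ0$ have size $p\to\infty$, and fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] If $D\to\infty$ and $R=o(D)$, then $1-\dTV(\gP_s,\gP_t)=e^{-(1+o(1))D}$. Forward calibration succeeds if $\log n\ge(1+\eps)D$ and fails if $\log n\le(1-\eps)D$.
\item[(b)] If $B/\log p\to\infty$, then backward calibration succeeds if $\log n\ge e^{(1+\eps)B}$ and fails if $\log n\le e^{(1-\eps)B}$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof sketch]
Compare $n$ with the likelihood ratio at a typical test input. See Appendix~\ref{app:dictionary}.
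\end{proof}

\subsection{A chain in a rod}

For comparison we begin with the one-dimensional model of \cite[Theorem~4.1]{source}.

\begin{proposition}\label{prop:rod}
Consider the Dirichlet heat equation on $(0,1)$ with $u_0\sim\gN(0,(I-\Delta)^{-1})$. Suppose that $\vartheta:=16p^2e^{-2\pi^2sp}\le1/2$. Then for any $p$ distinct sensors in $(0,1)$,
\[
|\log\rho_j-2\pi^2(t-s)j^2|\le2\vartheta\qquad(1\le j\le p).
\]
In particular, $D\sim\pi^2(t-s)p^3/3$ and $B\sim2\pi^2(t-s)p^2$.
\end{proposition}
\begin{proof}[Proof sketch]
A linear recurrence bounds the aliasing of high modes uniformly in the positions. See Appendix~\ref{app:rod}.
\end{proof}

\subsection{A chain in a medium of higher dimension}

From now on $d\ge2$. We call $\theta$ \emph{admissible} if $k\cdot\theta\ne0$ for all $k\in\Gamma\setminus\{0\}$ and, for every $\eps>0$, all but finitely many $k\in\Gamma$ satisfy
\begin{equation}\label{eq:adm}
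|k\cdot\theta|\ge e^{-\eps|k|^2}\quad(d=2),\qquad\qquad |k\cdot\theta|\ge|k|^{-(d-1)-\eps}\quad(d\ge3).
\end{equation}
By the Borel--Cantelli lemma, almost every direction is admissible.

\begin{theorem}[Pythagorean law]\label{thm:forward}
Let $\theta$ be admissible, and let $Y_p\subset[-\ell_p,\ell_p]$ be any sets of $p$ distinct points, where $\ell_p=o(\sqrt p)$. Then
\[
\lim_{p\to\infty}\frac{D}{p^2}=\gD:=\int_s^t\sqrt{\kappa^2+\frac1{16\tau^2}}\;d\tau .
\]
\end{theorem}
\begin{proof}[Proof sketch]
Up to $o(p)$ dimensions, any $p$ readings are equivalent to the first $p$ derivatives along the chain. These correspond to polynomials in $k\cdot\theta$. For $d=2$, a nearly extremal polynomial vanishes at the projections of the lattice points in an ellipse with semi-axes $a\sqrt p$ and $b\sqrt p$. The ellipse must hold $p$ points, which gives $ab=2\kappa$. Balancing the polynomial against the heat kernel on its boundary gives $a^2-b^2=1/\tau$. The rate of shift is $(a^2+b^2)/4$, which is the integrand. The full proof is in Appendices~\ref{app:nodes}--\ref{app:main}.
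\end{proof}

Each term under the root is the rate of a simpler experiment. The lowest $p$ Fourier coefficients on the two-dimensional torus have $D\sim p^2\kappa(t-s)$, by Weyl's law. The derivatives of orders $0,\dots,p-1$ of heat-smoothed white noise on $\R$ have $D=p^2\int_s^t d\tau/(4\tau)$, by scaling. The planar chain drifts faster than either.

The sensors in Theorem~\ref{thm:forward} may be equally spaced, arbitrarily close, or grouped at many scales. Thus, to leading order, $p$ neighboring sensors see as much shift as $p$ distant ones.

\begin{theorem}[Backward shift]\label{thm:backward}
Under the same assumptions, let $t_*=2t/\big(1+\sqrt{1+16\kappa^2t^2}\big)$. Then
\[
\lim_{p\to\infty}\frac Bp=\gB:=
\begin{cases}
2(t-s)/t_*,& s\ge t_*,\\[2pt]
2(t-t_*)/t_*+\log(2t_*/s-1),& s\le t_* .
\end{cases}
\]
\end{theorem}
\begin{proof}[Proof sketch]
For $s\ge t_*$, the largest variance ratio comes from frequencies at the tip of the ellipse. For $s<t_*$, it comes from frequencies beyond the tip. See Appendix~\ref{app:main}.
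\end{proof}

For $d\ge3$ we have $t_*=t$, so $\gD=\frac14\log(t/s)$ and $\gB=\log(2t/s-1)$. For $d=2$ we have $t_*<t$. The function $s\mapsto\gB$ is then twice continuously differentiable, and its third derivative jumps at $t_*$. By Proposition~\ref{prop:dictionary}, the calibration thresholds are $\log n\sim\gD p^2$ forward and $\log\log n\sim\gB p$ backward.

\subsection{Effect of the direction}

In dimension two, condition \eqref{eq:adm} cannot be weakened.

\begin{theorem}\label{thm:arith}
Let $d=2$ and suppose that $\theta$ is not admissible. Then for all $0<s<t$ and $\ell>0$, there are placements $Y_p\subset[-\ell,\ell]$ with $\limsup_p D/p^2>\gD$.
\end{theorem}
\begin{proof}[Proof sketch]
If $k\cdot\theta$ is extremely small, the chain can hardly separate two modes that differ by $k$. We choose $p$ so that $k$ fits across the ellipse at time $t$ but not at time $s$. See Appendix~\ref{app:arith}.
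\end{proof}

\subsection{Noisy sensors}

Exact readings are an idealization. Because Theorem~\ref{thm:forward} covers every subset of a chain, it also determines the shift of noisy readings.

\begin{theorem}\label{thm:noise}
Let $\theta$ be admissible, and space $p$ sensors equally along a fixed interval $[-\ell,\ell]$. Add independent $\gN(0,\sigma^2)$ noise to each reading, where $p^{-C}\le\sigma\le C$ for some constant $C$. Then the covariances $K_\tau+\sigma^2I$ satisfy the hypotheses of Proposition~\ref{prop:dictionary}(a), and
\[
D\sim\gD\,p_{\mathrm{eff}}^2,\qquad p_{\mathrm{eff}}=\frac{\log(p/\sigma^2)}{\log\log(p/\sigma^2)} .
\]
\end{theorem}
\begin{proof}[Proof sketch]
Expand $\det(I+\sigma^{-2}K_\tau)$ in principal minors. Those of size about $p_{\mathrm{eff}}$ dominate. See Appendix~\ref{app:noise}.
\end{proof}

Keeping a fixed fraction of the chain changes $\ell$ and multiplies $p$ by a constant. Neither affects the leading order of $D$.

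\section{A worked example}

Take $s=1$, $t=2$ and tori of side $2\pi$, so that $\kappa=1/(2\pi)$ for $d=2$. The integrand of $\gD$ then has the antiderivative $\frac14\big(\sqrt{1+v^2}-\operatorname{arsinh}(1/v)\big)$, with $v=4\kappa\tau$. The table evaluates our asymptotic formulas and is not a simulation.

\begin{center}
\begin{tabular}{lcc}
\toprule
Observation & Forward: $\log n$ & Backward: $\log\log n$\\
\midrule
Lowest $p$ Fourier coefficients, $d=2$ & $0.159\,p^2$ & $0.637\,p$\\
Chain, $d\ge3$ & $0.173\,p^2$ & $1.099\,p$\\
Chain, $d=2$ & $0.236\,p^2$ & $1.339\,p$\\
Chain in the unit rod & $3.290\,p^3$ & $19.74\,p^2$\\
\bottomrule
\end{tabular}
\end{center}

\section{Limitations}

Except for Proposition~\ref{prop:rod}, our results are asymptotic in $p$ at fixed times. Placement can matter for a handful of sensors or at very short times. The model is isotropic and periodic, and is not meant to describe a stratified lake. We treat noise only in the forward task. WCP based on the readings is valid only if the conditional label law given the readings is stable, and otherwise incurs a further error \cite{pournaderi}. Finally, our failure statements concern methods that are valid for all label laws. Methods that use a model for the label may need fewer samples.

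\section{Discussion}

For a diffusing field, the leading cost of calibrating along a chain is set by the number of sensors, their precision, the direction of the chain and the surrounding medium. This refines the advice of \cite{source}: using fewer precise sensors helps, while moving them together does not. Dimension two is special, since an arbitrarily short chain feels the area of the whole torus at leading order. We do not know what replaces the ellipse on a general planar domain.

\appendix
\section{Proofs}

Constants $c,C>0$ may depend on $s,t,\beta,\theta$ and the torus, but never on the number or placement of the sensors.

\subsection{Proof of Proposition~\ref{prop:dictionary}}\label{app:dictionary}

\paragraph{Success}
Suppose that $r(X)/n\to0$ in probability. Choose $\eta\to0$ with $\gQ(r>\eta n)\to0$. The average of the variables $r(X_i)\mathbf 1\{r(X_i)\le\eta n\}$ has mean tending to $1$ and variance at most $\eta$. Hence the left side of \eqref{eq:weight} tends to $0$ in probability.

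\paragraph{Failure}
Suppose that $r(X)/n\to\infty$ in probability. Since $\E\sum_ir(X_i)=n$, the left side of \eqref{eq:weight} tends to $1$. Choose $M\to\infty$ such that $G=\{r>Mn\}$ has $\gQ(G)\to1$. Note that $\gP(G)\le1/(Mn)$. Given a label law and a value $v$, change the label to $v$ on $G$. Under the new law, a valid set contains $v$ with probability at least $1-\alpha-\gQ(G^c)$. The change moves the law of the calibration sample by at most $1/M$ in TV. So the same bound, less $1/M$, holds under the original law.

\paragraph{The Gaussian ratios}
Diagonalize $K_s$ and $K_t$ simultaneously. With independent standard normal $Z_j$, the variable $\log r(X)$ has the law of
\[
D-\tfrac12\sum_j(1-\rho_j^{-1})Z_j^2\quad\text{(forward)},\qquad
-D+\tfrac12\sum_j(\rho_j-1)Z_j^2\quad\text{(backward)}.
\]
The first is $D-O_P(R)$. Since $D\le pB/2$, the second is $\exp(B+O_P(\log p))$ under the hypothesis of (b). This gives both thresholds. In the forward task, $1-\dTV=\E\min(1,1/r(X))\ge e^{-D}$. For $0<\lambda<1$, it is also at most
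\[
\E\,r(X)^{-\lambda}=e^{-\lambda D}\prod_j\big(1-\lambda(1-\rho_j^{-1})\big)^{-1/2}\le e^{-\lambda D+R/(1-\lambda)} .
\]
Let $p\to\infty$ and then $\lambda\to1$. \qed

\subsection{Proof of Proposition~\ref{prop:rod}}\label{app:rod}

For $c\in\R^p$, put $\hat c_m=\sum_jc_j\sin(m\pi y_j)$. Then
\[
c^\top K_\tau c=\sum_{m\ge1}v_m\hat c_m^2,\qquad v_m=\frac{2e^{-2\tau\pi^2m^2}}{1+\pi^2m^2}.
\]
The map $c\mapsto(\hat c_1,\dots,\hat c_p)$ is invertible, because $\sin(m\pi y)/\sin(\pi y)$ is a polynomial of degree $m-1$ in $\cos\pi y$.

The odd sequence $(\hat c_m)_{m\in\Z}$ satisfies the recurrence with characteristic roots $e^{\pm i\pi y_j}$. Hence $|\hat c_m|\le\sum_{j=1}^{2p}\binom{2p}{j}|\hat c_{|m-j|}|$. For $m>p$, all indices on the right are smaller than $m$. Put $L=4p$. Separating $j\le m$ from $j>m$ gives, for $m>p$,
\[
\sum_{j=1}^{2p}\binom{2p}{j}L^{|m-j|-m}\le(1+L^{-1})^{2p}-1+L^{-2}(1+L^{-1})^{2p}\le\tfrac{17}{16}\sqrt e-1<1 .
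\]
Let $k\in\{1,\dots,p\}$ maximize $L^{-k}|\hat c_k|$. By induction, $|\hat c_m|\le L^{m-k}|\hat c_k|$ for all $m\ge1$. For $m>p$ and $\tau\ge s$, we have $v_m/v_k\le e^{-2\pi^2sp(m-k)}$, so $v_m\hat c_m^2\le\vartheta^{m-k}v_k\hat c_k^2$. Therefore
\[
\sum_{m\le p}v_m\hat c_m^2\le c^\top K_\tau c\le(1-\vartheta)^{-1}\sum_{m\le p}v_m\hat c_m^2 .
\]
The claim follows from the min--max principle and $-\log(1-\vartheta)\le2\vartheta$. \qed

\subsection{The ellipse and its nodes}\label{app:nodes}

\paragraph{Norms}
Write $\xi_k=k\cdot\theta$. For $F:\R\to\mathbb C$, define
\[
\|F\|_\tau^2=\sum_{k\in\Gamma}g(k)e^{-2\tau|k|^2}|F(\xi_k)|^2 .
\]
Then $K_\tau$ is the Gram matrix of the functions $e^{iy_j\xi}$. So the $\rho_j$ are the eigenvalues of $\|\cdot\|_s^2$ relative to $\|\cdot\|_t^2$ on their span $V_Y$. If $k\mapsto\xi_k$ is injective, its image is dense in $\R$, and so $K_\tau\succ0$.

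At scale $N$ we use the variables $x=\xi/\sqrt N$ and $z=k/\sqrt N$. We write $z=z_1\theta+z_\perp$ with $z_\perp\perp\theta$. A function of $x$ thus has squared norm $\sum_kg(k)e^{-2\tau N|z|^2}|F(z_1)|^2$.

\paragraph{The potential}
Fix $\tau>0$ and define $a>b\ge0$ by
\begin{equation}\label{eq:ab}
a^2-b^2=1/\tau,\qquad ab=2\kappa,\qquad\text{so that}\quad a^2+b^2=\sqrt{\tau^{-2}+16\kappa^2}.
\end{equation}
Let $E=\{z:|z_1|\le a,\ |z_\perp|^2\le b^2(1-z_1^2/a^2)\}$. This is an ellipse for $d=2$ and a segment for $d\ge3$. Let $\mu$ be the semicircle law, with density $2(\pi a^2)^{-1}\sqrt{a^2-x^2}$ on $[-a,a]$. Let $\nu_\tau$ be the uniform law on $E$ if $d=2$, and the copy of $\mu$ on $E$ if $d\ge3$. In both cases $z_1$ has law $\mu$ under $\nu_\tau$.

The potential $U(x)=\int\log|x-x'|\,d\mu(x')$ is even and increasing in $|x|$. It is given by the classical formulas
\begin{equation}\label{eq:U}
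U(x)=\frac{x^2}{a^2}+\log\frac a2-\frac12\quad(|x|\le a),\qquad
U(a\cosh w)=U(a)+w+\frac{e^{-2w}-1}2\quad(w\ge0).
\end{equation}
For $x>a$ we have $U'(x)=2(x-\sqrt{x^2-a^2})/a^2$, so there $U$ lies strictly below the quadratic in \eqref{eq:U}. Put
\[
J(\tau)=2\tau a^2-2U(a),\qquad \Phi(z)=2\tau|z|^2-2U(z_1)-J(\tau).
\]
Since $\tau-a^{-2}=\tau b^2/a^2$, we obtain the identity on which the proof rests:
\begin{equation}\label{eq:Phi}
\Phi(z)=2\tau\big(|z_\perp|^2-b^2(1-z_1^2/a^2)\big)\qquad\text{for }|z_1|\le a .
\end{equation}
For $|z_1|>a$ the left side is strictly larger than the right. Hence $\Phi\le0$ on $E$ and $\Phi>0$ outside $E$. For $d\ge3$, $\Phi\ge0$ everywhere.

Differentiating \eqref{eq:ab} gives $(a^2)'=-a^2/(\tau^2(a^2+b^2))$. Also $2\tau-a^{-2}=\tau(a^2+b^2)/a^2$. Thus $J'=2a^2+(2\tau-a^{-2})(a^2)'=2a^2-1/\tau=a^2+b^2$, and
\begin{equation}\label{eq:JD}
\gD=\tfrac14\big(J(t)-J(s)\big).
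\end{equation}
Now take $\tau=t$, so that $a^{-2}=t_*$. With $x=a\cosh w$, the derivative of $2U(x)-2sx^2$ in $w$ is $(1-e^{-2w})\big(2-sa^2(e^{2w}+1)\big)$. The maximum over $w\ge0$ is therefore at $e^{2w}=\max(1,2t_*/s-1)$. Substituting gives
\begin{equation}\label{eq:JB}
\gB=\max_{x\ge a}\big(J(t)+2U(x)-2sx^2\big)\ \ge\ 2(t-s)a^2 .
\end{equation}

\begin{lemma}\label{lem:nodes}
If $\theta$ is admissible, there are sets $S_N\subset\Gamma/\sqrt N$ of $N$ points, called nodes, with the following properties as $N\to\infty$.
\begin{enumerate}
\item[(i)] The nodes lie within $o(1)$ of $E$, and their empirical law tends to $\nu_\tau$.
\item[(ii)] $\Phi\le o(1)$ on $S_N$, and $\Phi\ge-o(1)$ on the rest of $\Gamma/\sqrt N$.
\item[(iii)] For each fixed $\eps\in(0,1)$, with $C$ independent of $\eps$,
\[
\max_{z\in S_N}\sum_{z'\in S_N\setminus\{z\}}\log^+\frac{\eps}{|z_1-z_1'|}\le(C\eps+o(1))N .
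\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The case $d=2$.} Take the $N$ points with the smallest values of $z_1^2/a^2+|z_\perp|^2/b^2$. The area $\pi ab$ of $E$ equals the covolume of $\Gamma$. So $\lambda E$ contains $\lambda^2N+O(\sqrt N)$ points of $\Gamma/\sqrt N$, uniformly for $\lambda$ near $1$. This gives (i) and (ii).

For (iii), it suffices to sum $\log^+(\eps\sqrt N/|\xi_k|)$ over $k\in\Gamma$ with $0<|k|\le C_0\sqrt N$, for a large constant $C_0$. Call such a vector \emph{resonant} if $|\xi_k|\le1/N$.

The lattice points of the disc lie on $O(\sqrt N)$ lines parallel to a fixed primitive vector of $\Gamma$. On each line, the $\xi_k$ form an arithmetic progression with a fixed nonzero step. Apart from the two values nearest zero, a line contributes at most $C\int_\R\log^+(\eps\sqrt N/|\xi|)\,d\xi\le C\eps\sqrt N$. Each of those two values contributes $O(\log N)$ unless it is resonant. So the nonresonant vectors contribute at most $C\eps N+o(N)$.

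Two resonant vectors span a parallelogram of area at most $2C_0/\sqrt N$, so they are parallel for large $N$. All of them are therefore multiples of one primitive vector $k_0$. If there are any, then $|k_0|\le C_0\sqrt N$, and $|k_0|\to\infty$ because $0<|\xi_{k_0}|\le1/N$. By \eqref{eq:adm}, they contribute at most
\[
\frac{2C_0\sqrt N}{|k_0|}\big(\log N+o(|k_0|^2)\big)=o(N).
\]

\emph{The case $d\ge3$.} Let $W=N^{1/3}$. The cylinder $\mathcal C=\{k\in\R^d:|k\cdot\theta|\le W^{-(d-1)},\ |k_\perp|\le W\}$ has constant volume. By \eqref{eq:adm}, its first successive minimum with respect to $\Gamma$ is at least $cW^{-1/(4(d-1))}$. By Minkowski's second theorem, the product of its $d$ minima is bounded. So the last minimum is at most $CW^{1/4}$, and hence $\Gamma+CW^{1/4}\mathcal C=\R^d$ for a larger $C$. For each $x\in\R$ there is thus $z\in\Gamma/\sqrt N$ with
\[
|z_1-x|\le CN^{-13/12},\qquad |z_\perp|\le CN^{-1/12}.
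\]
Apply this to the quantiles of $\mu$ at the levels $(j-\frac12)/N$. Consecutive quantiles are at least $c/N$ apart, and so are the resulting values $z_1$, with a smaller $c$. This gives (iii). Property (i) is clear, and (ii) follows because $\Phi\ge0$ vanishes on $E$.
\end{proof}

\paragraph{The node polynomial}
Let $P_N(x)=\prod_{z\in S_N}(x-z_1)$. We use the identity $\log|v|=\log\max(|v|,\eps)-\log^+(\eps/|v|)$. The functions $x'\mapsto\log\max(|x-x'|,\eps)$ are $\eps^{-1}$-Lipschitz. By (i), their averages over the nodes converge, uniformly in $x\in\R$, to their $\mu$-integrals. These lie between $U(x)$ and $U(x)+C\eps$. Letting $\eps\to0$ slowly, and using (iii) for the last estimate, we get
\begin{equation}\label{eq:PN}
|P_N(x)|,\ \Big|\frac{P_N(x)}{x-z_1}\Big|\le e^{N(U(x)+o(1))},\qquad
|P_N'(z_1)|=e^{N(U(z_1)+o(1))},
\end{equation}
uniformly in $x\in\R$ and $z\in S_N$. Moreover, $|P_N(x)|=e^{N(U(x)+o(1))}$ uniformly on compact subsets of $(a,\infty)$.

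\subsection{The shift on polynomials}\label{app:poly}

Let $\Pi_N$ be the space of polynomials of degree less than $N$. Let $1\le\tilde\rho_1\le\dots\le\tilde\rho_N$ be the eigenvalues of $\|\cdot\|_s^2$ relative to $\|\cdot\|_t^2$ on $\Pi_N$. Put $D_N=\frac12\sum_j\log\tilde\rho_j$.

\begin{lemma}\label{lem:poly}
Let $\theta$ be admissible.
\begin{enumerate}
\item[(a)] For $\tau\in\{s,t\}$, the coefficients of any $P\in\Pi_N$ in the variable $x$ have modulus at most $e^{CN}\|P\|_\tau$.
\item[(b)] $D_N=(\gD+o(1))N^2$.
\item[(c)] $\log\tilde\rho_N\le(\gB+o(1))N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the nodes of time $\tau$. At a node, $g\ge N^{-C}$, so $|P(z_1)|\le e^{N(\tau|z|^2+o(1))}\|P\|_\tau$. By Lagrange interpolation, \eqref{eq:PN} and Lemma~\ref{lem:nodes}(ii),
\begin{equation}\label{eq:lagrange}
P(x)=\sum_{z\in S_N}\frac{P(z_1)}{P_N'(z_1)}\,\frac{P_N(x)}{x-z_1},\qquad
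\Big|\frac{P(z_1)}{P_N'(z_1)}\Big|\le e^{N(J(\tau)/2+o(1))}\|P\|_\tau .
\end{equation}
The nodes are bounded, so this proves (a).

For (b), let $h_m(\tau)$ be the least squared norm of a monic polynomial of degree $m$ in $\xi$. Comparing leading coefficients in \eqref{eq:lagrange} gives $h_{N-1}(\tau)\ge N^{N-1}e^{-N(J(\tau)+o(1))}$. On the other hand, $P_N$ vanishes at the nodes, so
\begin{equation}\label{eq:nodenorm}
\|P_N\|_\tau^2\le\sum_{k:\,z\notin S_N}g(k)\,e^{-N(J(\tau)+\Phi(z)-o(1))}\le e^{-N(J(\tau)-o(1))}.
\end{equation}
Together these give $\log h_m(\tau)=m\log m-mJ(\tau)+o(m)$. The Gram determinant of $1,\xi,\dots,\xi^{N-1}$ is $\prod_{m<N}h_m(\tau)$. Hence $D_N=\frac14(J(t)-J(s)+o(1))N^2$, and \eqref{eq:JD} applies.

For (c), take $\tau=t$ and $\|P\|_t=1$. Split the sum defining $\|P\|_s^2$ at $|z|=a$. The inner part is at most $e^{2(t-s)Na^2}$. By \eqref{eq:PN} and \eqref{eq:lagrange}, each outer term is at most
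\[
g(k)\exp\Big(N\big(J(t)+2U(z_1)-2s|z|^2+o(1)\big)\Big).
\]
Now use $U(z_1)\le U(|z|)$, \eqref{eq:JB} and $\sum_k g(k)<\infty$.
\end{proof}

\subsection{From an arbitrary chain to polynomials}\label{app:transfer}

Fix $\eps\in(0,1/2]$ and let $N=p+\lceil\eps p\rceil$. Expand $F\in V_Y$ as $\sum_{m\ge0}f_mx^m$ in the variable $x=\xi/\sqrt N$. Put
\[
TF=\sum_{m<N}f_mx^m,\qquad |F|_*=\max_{m<p}|f_m|,\qquad \Delta(Y)=\prod_{j<j'}|y_j-y_{j'}| .
\]

\begin{lemma}\label{lem:transfer}
Under the assumptions of Theorem~\ref{thm:forward}, uniformly in $Y=Y_p$, $F\in V_Y$ and $\tau\in\{s,t\}$,
\[
\|F\|_\tau=(1+o(1))\|TF\|_\tau,\qquad
\det K_\tau=\Delta(Y)^2\exp\big(-\tfrac12p^2\log p+O(p^2)\big).
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell_p$ and $F=\sum_jc_je^{iy_j\xi}$. Then $f_m=(i\sqrt N)^m\sum_jc_jy_j^m/m!$.

Let $m\ge p$. On $Y$, the function $y^m$ agrees with its Newton interpolant of degree less than $p$. A divided difference of $y^m$ of order $q$ has modulus at most $\binom mq\ell^{m-q}$. The coefficient of $y^j$ in $\prod_{l\le q}(y-y_l)$ has modulus at most $\binom qj\ell^{q-j}$. So the coefficient of $y^j$ in the interpolant has modulus at most
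\[
\ell^{m-j}\sum_{q=j}^{m}\binom mq\binom qj=\binom mj(2\ell)^{m-j}.
\]
It follows that
\begin{equation}\label{eq:coef}
|f_m|\le|F|_*\sum_{j<p}\frac{(2\ell\sqrt N)^{m-j}}{(m-j)!}\qquad(m\ge p).
\end{equation}
If $m\ge N$ and $j<p$, then $m-j\ge\eps p$. For large $p$ we have $\ell\le\sqrt N$, and so for real $x$,
\[
|F(x)-TF(x)|\le|F|_*\sum_{j<p}|x|^j\sum_{q\ge\eps p}\Big(\frac{\ell}{\sqrt N}\Big)^{q}\frac{(2N|x|)^q}{q!}
\le p\,|F|_*\Big(\frac{\ell}{\sqrt N}\Big)^{\eps p}e^{3N|x|}.
\]
The function $e^{3N|x|}$ has norm at most $e^{Cp}$. Hence $\|F-TF\|_\tau\le(\ell/\sqrt N)^{\eps p}e^{Cp}|F|_*$. Lemma~\ref{lem:poly}(a) gives $|F|_*\le e^{Cp}\|TF\|_\tau$. Since $\ell/\sqrt N\to0$, the first claim follows.

By \eqref{eq:coef}, all $|f_m|$ are at most $e^{2N}|F|_*$, so also $\|TF\|_\tau\le e^{Cp}|F|_*$. Thus $\|F\|_\tau$ equals the Euclidean norm of $(f_m)_{m<p}$ up to a factor $e^{O(p)}$. The determinant of the map $c\mapsto(f_m)_{m<p}$ has modulus
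\[
\Delta(Y)\prod_{m<p}\frac{N^{m/2}}{m!}=\Delta(Y)\exp\big(-\tfrac14p^2\log p+O(p^2)\big).
\]
This proves the second claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:forward} and~\ref{thm:backward}}\label{app:main}

\paragraph{Interlacing}
Put $m=N-p=\lceil\eps p\rceil$. By Lemma~\ref{lem:transfer}, $T$ maps $V_Y$ onto a subspace of codimension $m$ in $\Pi_N$, and preserves both norms up to a factor $1+o(1)$. The min--max principle gives, uniformly in $j\le p$,
\[
(1-o(1))\tilde\rho_j\le\rho_j\le(1+o(1))\tilde\rho_{j+m}.
\]
By Lemma~\ref{lem:poly}(c), all $\log\tilde\rho_j$ lie in $[0,CN]$. Therefore
\[
|D-D_N|\le CmN+o(p),\qquad B\le(\gB+o(1))N .
\]
Let $p\to\infty$ and then $\eps\to0$. With Lemma~\ref{lem:poly}(b), this proves Theorem~\ref{thm:forward} and the upper bound in Theorem~\ref{thm:backward}.

\paragraph{The lower bound on $B$}
We construct a subspace of $\Pi_N$ of dimension $m+1$ on which the ratio of the norms is large. Work at scale $M=p-1$, with the nodes of time $t$. Fix $x_0>a$ and $0<\delta<(x_0-a)/3$. Constants may now depend on $x_0$.

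The law $\nu_t$ gives positive mass to the open ball of radius $\delta$ about the origin. So for small $\eps$ and large $p$, this ball contains $m+1$ nodes. Translate them by a vector of $\Gamma/\sqrt M$ to obtain a set $S'$ within distance $2\delta$ of $x_0\theta$. Differences are unchanged, so Lemma~\ref{lem:nodes}(iii) gives
\[
\prod_{z'\in S'\setminus\{z\}}|z_1-z_1'|\ge\eps^me^{-(C\eps+o(1))M}\qquad(z\in S').
\]
Let $Q\in\Pi_{m+1}$ be normalized by $\max_{z\in S'}|Q(z_1)|=1$. Interpolation on $S'$ yields
\[
|Q(x)|\le(m+1)(C+|x|)^m\eps^{-m}e^{(C\eps+o(1))M}.
\]
Insert this bound in the sum in \eqref{eq:nodenorm}. Since $\Phi$ grows quadratically,
\[
\|P_MQ\|_t^2\le\exp\Big(M\big(-J(t)+O(\eps\log\eps^{-1})+o(1)\big)\Big).
\]
A point of $S'$ at which $|Q|=1$ gives
\[
\|P_MQ\|_s^2\ge\exp\Big(M\big(2U(x_0)-2sx_0^2-O(\delta)-o(1)\big)\Big).
\]
The space $P_M\Pi_{m+1}\subset\Pi_N$ has dimension $m+1$, so it contains a nonzero element of $TV_Y$. Hence
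\[
\liminf_p B/p\ge J(t)+2U(x_0)-2sx_0^2-O(\delta)-O(\eps\log\eps^{-1}).
\]
Let $\eps\to0$ and then $\delta\to0$. The supremum over $x_0>a$ is $\gB$, by \eqref{eq:JB}. \qed

\subsection{Proof of Theorem~\ref{thm:arith}}\label{app:arith}

Fix $N$ and let $N$ sensors coalesce at $0$. The divided differences of $y\mapsto e^{iy\xi}$ of orders $m<N$ form a basis of $V_Y$. They converge to $(i\xi)^m/m!$ and are dominated by $|\xi|^m/m!$. So $D\to D_N$, and it suffices to prove $\limsup_N D_N/N^2>\gD$.

\paragraph{Closed directions}
Suppose that $\xi_k=0$ for some $k\ne0$. Then the $\xi_k$ form a lattice $\omega\Z$. Consider the polynomials that vanish at its $j-1$ points nearest zero. On this subspace of codimension $j-1$, the ratio of the squared norms is at least $e^{(t-s)\omega^2(j-1)^2/2}$, because $|k|\ge|\xi_k|$. This is a lower bound on $\tilde\rho_j$, and so $D_N\ge cN^3$ for large $N$.

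\paragraph{Choice of scale}
Otherwise there are $\gamma>0$ and infinitely many $k_0\in\Gamma$ with $0<|\xi_{k_0}|\le e^{-\gamma|k_0|^2}$. We may take them primitive. Indeed, the inequality passes to the primitive divisor, and only finitely many multiples of a given vector satisfy it.

By \eqref{eq:ab}, the minor semi-axis $b(\tau)$ is strictly increasing. Fix $\lambda$ with $2b(s)<\lambda<2b(t)$, and let $N=\lceil|k_0|^2/\lambda^2\rceil$. After a choice of signs, $k_0/\sqrt N$ tends to a vector of length $\lambda$ perpendicular to $\theta$. All limits below are along this sequence.

By the Cauchy--Binet formula, the Gram determinant of $1,\xi,\dots,\xi^{N-1}$ equals $N^{N(N-1)/2}Z_\tau$, where
\[
Z_\tau=\sum_{\substack{S\subset\Gamma/\sqrt N\\|S|=N}}e^{-N^2e_\tau(S)}\prod_{z\in S}g(\sqrt Nz),\qquad
e_\tau(S)=\frac{2\tau}N\sum_{z\in S}|z|^2-\frac1{N^2}\sum_{z\ne z'\in S}\log|z_1-z_1'| .
\]
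Let $H_\tau(z,z')=\tau|z|^2+\tau|z'|^2-\log|z_1-z_1'|$ and $\mathcal E_\tau(\nu)=\iint H_\tau\,d\nu\,d\nu$. From \eqref{eq:ab} and \eqref{eq:U},
\[
I(\tau):=\mathcal E_\tau(\nu_\tau)=\frac\tau2(a^2+b^2)-\log\frac a2+\frac14=\frac{J(\tau)}2+\frac14 .
\]

\paragraph{Time $s$}
Take the nodes from the proof of Lemma~\ref{lem:nodes}, with $C_0>\lambda$. The vector $k_0$ is resonant, so all resonant vectors are its multiples. None of them, after scaling, is a difference of two nodes, because $\lambda>2b(s)$. Thus (iii) and \eqref{eq:PN} still hold at time $s$. They give $e_s(S_N)\to I(s)$, and hence
\begin{equation}\label{eq:Zs}
\log Z_s\ge-(I(s)+o(1))N^2 .
\end{equation}

\paragraph{Uniqueness of the ellipse}
Let $\nu$ be a law on $\R^2$ with density at most $1/(2\pi\kappa)$ and $\mathcal E_t(\nu)<\infty$. Let $\zeta$ be its $z_1$-marginal minus $\mu$. With $\Phi$, $\mu$ and $E$ taken at time $t$,
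\[
\mathcal E_t(\nu)-I(t)=\int\Phi\,d(\nu-\nu_t)-\iint\log|x-x'|\,d\zeta(x)\,d\zeta(x').
\]
We have $-\log|x|=\int_0^\infty(e^{-vx^2}-e^{-v})\,dv/(2v)$. Gaussian kernels are positive definite and $\zeta$ has total mass zero, so the logarithmic term, with its minus sign, is nonnegative. On $E$ we have $\Phi\le0$ and $\nu\le\nu_t$, while $\Phi>0$ outside $E$. So the first term is positive unless $\nu=\nu_t$.

\paragraph{Time $t$}
We claim that $\inf_Se_t(S)\ge I(t)+c_1$ for some $c_1>0$ and all large $N$ in our sequence. If not, there are sets $S$ with $e_t(S)\le I(t)+o(1)$ along a subsequence. Note that
\[
e_t(S)\ge N^{-2}\sum_{z\ne z'}H_t(z,z'),\qquad H_t(z,z')\ge\tfrac t2(|z|^2+|z'|^2)-C .
\]
So the empirical laws $\nu_S$ are tight, and we may assume that they converge to some $\nu$. Lattice point counting shows that $\nu$ has density at most $1/(2\pi\kappa)$. For each $L>0$,
\begin{equation}\label{eq:trunc}
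e_t(S)\ge\iint\min(H_t,L)\,d\nu_S\,d\nu_S-\frac LN+\frac1{N^2}\sum_{z\ne z'}\big(H_t(z,z')-L\big)^+ .
\end{equation}
Dropping the last sum, and letting $N\to\infty$ and then $L\to\infty$, gives $\mathcal E_t(\nu)\le I(t)$. Hence $\nu=\nu_t$. Consequently $S$ contains all but $o(N)$ of the points of $\Gamma/\sqrt N$ in $E$.

Since $\lambda<2b(t)$, the ellipse overlaps its translate by $k_0/\sqrt N$ in an area bounded away from zero. So $S$ contains at least $c_2N$ pairs with difference $k_0/\sqrt N$, for some $c_2>0$. Each has $H_t\ge\gamma|k_0|^2=(\gamma\lambda^2+o(1))N$. Keeping these terms in \eqref{eq:trunc} gives $\liminf e_t(S)\ge I(t)+c_2\gamma\lambda^2$, a contradiction.

The claim gives $Z_t\le(\sum_kg(k))^Ne^{-(I(t)+c_1)N^2}$. With \eqref{eq:Zs} and \eqref{eq:JD},
\[
D_N=\tfrac12\log(Z_s/Z_t)\ge\big(\gD+c_1/2-o(1)\big)N^2 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

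Constants may now depend on $\ell$. Let $L=\log(p/\sigma^2)\asymp\log p$, so that $p_{\mathrm{eff}}=L/\log L$. Write $K_\tau(Y')$ for the noiseless covariance of a subset $Y'\subset Y$. Then
\[
\det(I+\sigma^{-2}K_\tau)=\sum_{N=0}^pM_N(\tau),\qquad M_N(\tau)=\sigma^{-2N}\sum_{|Y'|=N}\det K_\tau(Y').
\]

\paragraph{Size of the terms}
There are at most $p^N$ subsets of size $N$, and each has $\Delta(Y')\le e^{CN^2}$. Lemma~\ref{lem:transfer}, or Hadamard's inequality for bounded $N$, gives
\begin{equation}\label{eq:MN}
\log M_N(\tau)\le NL-\tfrac12N^2\log N+CN^2 .
\end{equation}
For $N=\lfloor p_{\mathrm{eff}}\rfloor$, divide $[-\ell,\ell]$ into $2N$ equal intervals and pick one sensor from every second interval. This produces at least $(p/(4N))^N$ subsets. In each, the $j$th and $j'$th points are at least $\ell|j-j'|/N$ apart, so $\Delta(Y')\ge e^{-CN^2}$. Hence $\log M_N(\tau)\ge(\frac12-o(1))Lp_{\mathrm{eff}}$ for this $N$.

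Now write a general $N$ as $v\,p_{\mathrm{eff}}$. Uniformly for $0\le v\le4$, the right side of \eqref{eq:MN} is $(v-v^2/2+o(1))Lp_{\mathrm{eff}}$. For $v\ge4$ and large $p$, it is at most $-NL/2$. Thus, for each $\eps\in(0,1)$ and $\tau\in\{s,t\}$,
\begin{equation}\label{eq:conc}
\sum_{|N/p_{\mathrm{eff}}-1|>\eps}(1+N)M_N(\tau)=o\Big(\sum_NM_N(\tau)\Big).
\end{equation}

\paragraph{Conclusion}
Theorem~\ref{thm:forward} holds for every sequence of placements, and hence uniformly over subsets of $[-\ell,\ell]$. Applying it to each minor gives $M_N(s)/M_N(t)=e^{(2\gD+o(1))N^2}$ as $N\to\infty$. With \eqref{eq:conc} and $\eps\to0$, this yields
\[
D=\frac12\log\frac{\sum_NM_N(s)}{\sum_NM_N(t)}\sim\gD\,p_{\mathrm{eff}}^2 .
\]
Finally, differentiating the expansion of the determinant in $\sigma^{-2}$ gives
\[
R=\operatorname{tr}\big[(K_s+\sigma^2I)^{-1}(K_s-K_t)\big]
\le\operatorname{tr}\big[(K_s+\sigma^2I)^{-1}K_s\big]
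=\frac{\sum_NN\,M_N(s)}{\sum_NM_N(s)} .
\]
By \eqref{eq:conc}, this is $O(p_{\mathrm{eff}})=o(D)$. \qed

\end{document}
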